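# What Can Be Rewritten Once: Characterising the Ontologies that SHACL Can Internalise

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHACL validators are often run after a reasoner has added the facts that follow from an OWL ontology. For some ontologies the reasoner can be dropped, because every shapes graph can be rewritten, independently of the data, into one that accounts for the axioms. We determine exactly which ontologies have this property. We consider validation over the entailed facts about named individuals, and shapes with counting, equality and disjointness over regular paths.

An arbitrary first-order ontology can be internalised in stratified SHACL if and only if it entails the same facts as a *path TBox*, a Horn TBox with regular role inclusions and loop tests. It can be internalised in non-recursive SHACL if and only if this TBox can be chosen bounded. The main tool is a homomorphism preservation theorem for SHACL on finite graphs. For $\mathcal{ALCOI}$ with regular role inclusions, both properties are decidable and the rewritings are computable. Some disjunctive ontologies can be internalised, whereas the axiom $A\sqsubseteq\exists p.\{c\}$ cannot, even with stratified recursion and Boolean combinations of targets.

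## 1 Introduction

SHACL [14] checks the triples that are present in an RDF graph, while an OWL ontology says which further triples hold. The usual way to respect both is to materialise the consequences of the ontology and validate the result. Oudshoorn, Gorczyca and Arndt [17] show that the first step can be avoided for acyclic ontologies in their fragment OWL EL⁻: the axioms can be compiled into the shapes. They leave open how far this approach extends, and single out existential restrictions to nominals as an obstacle.

Two examples show that the answer does not follow the OWL profiles. Suppose that every account belongs to either a buyer or a seller, and that trades only link accounts of different kinds. Reasoning with these axioms requires case distinctions, yet they can be compiled into non-recursive shapes (Example 1). Now suppose that every student is enrolled at one particular university. This is a single OWL EL axiom. It cannot be compiled in general, even into stratified recursive shapes (Corollary 1).

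Earlier work gives sufficient conditions. Savković et al. [20] rewrite positive shapes under OWL QL. Ahmetaj et al. [1] add stratified negation, and Oudshoorn, Ortiz and Šimkus [18] treat Horn-$\mathcal{ALCHIQ}$. These papers validate over canonical models with anonymous individuals and restrict the shapes. Sufficient conditions are also known for rewriting into the graph query language GQL [8,15]. Exact criteria are known for other target languages, such as first-order logic and Datalog [4] or linear Datalog [16]. They do not apply to SHACL, which combines negation with counting and comparison of regular paths.

We make three contributions.

1. We characterise, among all first-order ontologies, those for which every shapes graph can be rewritten (Theorem 1). Up to equivalence there is a largest such ontology language. It extends OWL EL⁻ by inverse roles, regular paths, loop tests and auxiliary concept names.
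2. We prove a homomorphism preservation theorem for non-recursive and stratified SHACL on finite graphs (Theorem 2). Such a theorem holds for first-order logic [19] and fails for least fixed point logic [11].
3. We show that both kinds of rewritability are decidable for $\mathcal{ALCOI}$ with regular role inclusions, which includes $\mathcal{SHOI}$ (Theorem 3).

As in the baseline of [17], validation refers to the materialised facts about named individuals. Section 8 also draws a consequence for canonical models.

## 2 Preliminaries

*Data Graphs.* A *role* is a role name $p$ or its inverse $p^-$. A *(data) graph* is a finite non-empty set of atoms $A(a)$ and $p(a,b)$. Its *nodes* are the individuals occurring in it, and an atom $\top(a)$ merely declares a node. A $\Gamma$-graph uses only concept and role names from $\Gamma$.

*Walks* may follow edges in either direction, so the *label* of a walk is a word $w$ of roles. The reversed walk has label $w^-$. The *line* $P_w$ is a simple path of $|w|+1$ fresh nodes, without concept names, that spells $w$ from its first to its last node.

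We always work relative to a finite set $K$, the individuals mentioned by the ontology and shapes at hand. Every graph has the members of $K$ among its nodes, and homomorphisms fix $K$. When we regard a line or a connected component as a graph, the missing members of $K$ are added as isolated nodes. A *pointed* graph has distinguished nodes, which homomorphisms must respect.

*SHACL.* We use the abstraction of [9,17], with the empty path $\varepsilon$ made explicit. Shape expressions are
$$\varphi::=\top\mid c\mid A\mid s\mid\neg\varphi\mid\varphi\sqcap\varphi\mid\varphi\sqcup\varphi\mid{\geq_k}E.\varphi\mid \mathrm{eq}(E,E')\mid\mathrm{disj}(E,E'),$$
where $s$ is a shape name and $E,E'$ are regular expressions over roles. Let $E(v)$ be the set of nodes reached from $v$ by a walk with label in $E$. Then ${\geq_k}E.\varphi$ holds at $v$ if at least $k$ nodes of $E(v)$ satisfy $\varphi$. The last two expressions say that $E(v)$ and $E'(v)$ are equal and disjoint, respectively. As in [17], both compared paths may be complex, and literals and closed shapes are not modelled.

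A *shapes graph* $S$ consists of finitely many constraints $s\gets\varphi$, one per shape name, and targets $s(X)$ with $X$ of the form $\top$, $c$, $A$ or ${\geq_1}r.\top$. It is *non-recursive* if its shape names have no cyclic dependencies. It is *stratified* if they can be given levels such that each name in the body of $s$ has at most the level of $s$, and a lower level if it occurs under a negation. The semantics takes least fixed points level by level.

Put $\mathrm{viol}_S:=\bigsqcup_{s(X)}(X\sqcap\neg s)$. Then $S$ *rejects* a graph if some node satisfies $\mathrm{viol}_S$, and otherwise the graph *validates* $S$. Two facts are immediate from the semantics. Every expression is definable in monadic second-order logic (MSO). Every expression is also *local*: its truth at a node depends only on the component of that node.

With $S$ we associate a number $N\geq2$ that bounds all its counting thresholds, and a morphism $\eta$ from words to a finite monoid. We choose $\eta$ to recognise every path expression in $S$, as well as $E\cdot E'^-$ for every $\mathrm{disj}(E,E')$ in $S$. The *value* of a walk is the image of its label under $\eta$.

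*Types.* Fix a finite signature and a number $q$. The *type* of a graph with a fixed number of named nodes, always including $K$, is its MSO theory of quantifier rank $q$. We use the following standard facts [10].

- There are finitely many types. The type of a graph glued together along named nodes is computable from the types of the parts.
- There is a number $t$ such that gluing $t$ or $t+1$ graphs of one type along their named nodes gives the same type.
- The words $w$ for which $P_w$, with its ends named, has a given type form an effectively regular language.

## 3 Ontology Language: Path TBoxes

An *ontology* $\mathcal T$ is a set of first-order sentences that mentions finitely many individuals, together with a finite set $\Sigma$ of *declared* concept and role names. Its other predicates are *auxiliary*. As in OWL, names need not denote distinct elements.

A graph $\mathcal A$ is *consistent* if its $\Sigma$-atoms have a common model with $\mathcal T$. It *entails* the $\Sigma$-atoms that hold in all such models. Inconsistency and entailment are preserved along homomorphisms $h\colon\mathcal A\to\mathcal B$, since a model for $\mathcal B$ becomes one for $\mathcal A$ when each $a$ is interpreted like $h(a)$.

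A *role box* assigns to each role name $p$ in a finite set a regular language $R_p\ni p$ of words over these names and their inverses. With $R_{p^-}:=\{w^-\mid w\in R_p\}$, we require that
$$r_1\cdots r_k\in R_p\quad\text{implies}\quad R_{r_1}\cdots R_{r_k}\subseteq R_p.$$
The role box stands for all chain axioms $w\sqsubseteq p$ with $w\in R_p$. A graph is closed under them in one step, by adding a $p$-edge for every $R_p$-walk. Regular role hierarchies yield such languages [13].

**Definition 1.** A *path TBox* consists of a role box for the declared role names and finitely many axioms $C\sqsubseteq B$, where $B$ is a concept name or $\bot$, and
$$C::=\top\mid A\mid c\mid C\sqcap C\mid\exists E.C\mid\exists E.\mathrm{Self}.$$
Concept names may be auxiliary, and $E$ ranges over regular expressions of declared roles. The *loop test* $\exists E.\mathrm{Self}$ holds at $v$ if $v\in E(v)$.

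The consequences of a path TBox are computed by closing the roles and then applying all axioms $C\sqsubseteq B$ in parallel rounds. The TBox is *bounded* if there is a $k$ such that, on every graph, $k$ rounds derive $\bot$ or reach the fixed point. TBoxes without cyclic dependencies between concept names, such as those rewritten in [17], are bounded.

## 4 Combining SHACL and OWL

Let $\mathcal A_{\mathcal T}$ be $\mathcal A$ together with all entailed $\Sigma$-atoms over its nodes. Data and shapes may use undeclared names, which reasoning leaves untouched. Two ontologies over the same $\Sigma$ and $K$ are *equivalent* if they have the same consistent graphs and add the same atoms to each of them.

**Definition 2.** A shapes graph $S'$ is a *rewriting* of $S$ under $\mathcal T$ if it mentions only individuals from $S$ and $\mathcal T$ and, for all graphs $\mathcal A$,
$$\mathcal A\text{ validates }S'\quad\text{iff}\quad\mathcal A\text{ is consistent and }\mathcal A_{\mathcal T}\text{ validates }S.$$
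We call $\mathcal T$ *rewritable* if every non-recursive shapes graph has a stratified rewriting. It is *non-recursively rewritable* if these rewritings can be chosen non-recursive.

**Theorem 1.** *Let $\mathcal T$ be any ontology.*

1. *$\mathcal T$ is rewritable iff it is equivalent to a path TBox. In that case every stratified shapes graph has a stratified rewriting too.*
2. *$\mathcal T$ is non-recursively rewritable iff it is equivalent to a bounded path TBox.*

*Example 1.* The first ontology of the introduction is
$$\top\sqsubseteq A\sqcup B,\qquad A\sqcap B\sqsubseteq\bot,\qquad A\sqsubseteq\forall p.B,\qquad B\sqsubseteq\forall p.A.$$
Its models are the properly two-coloured graphs. Let $E$ describe the words of odd length over $p,p^-$. The ontology is equivalent to
$$\exists E.\mathrm{Self}\sqsubseteq\bot,\qquad \exists E.A\sqsubseteq B,\qquad\exists E.B\sqsubseteq A,\qquad A\sqcap B\sqsubseteq\bot,$$
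for which three rounds suffice.

One direction of Theorem 1 follows the construction of [17].

**Lemma 1.** *Under a path TBox, every stratified $S$ has a stratified rewriting. If the TBox is bounded and $S$ is non-recursive, the rewriting can be chosen non-recursive.*

*Proof.* Translate a concept $C$ into $\hat C$ by replacing concept names $B$ by new shape names $s_B$, roles $r$ by $R_r$, and loop tests by $\neg\mathrm{disj}(\hat E,\varepsilon)$. Define $s_B$, including $s_\bot$, as the disjunction of all $\hat C$ with $C\sqsubseteq B$, together with $B$ if $B$ is declared. The least fixed point computes the consequences of the TBox.

Substitute the declared names in $S$ and $\mathrm{viol}_S$ in the same way. As the only target, require every node to satisfy neither $s_\bot$ nor the translated $\mathrm{viol}_S$. In the bounded case, use a separate copy of $s_B$ for each round. ∎

The converse has to deal with arbitrary rewritings, which may use negation, counting and path equality in any way. Section 5 shows that these features do not help in defining properties preserved by homomorphisms. Section 6 then extracts a path TBox from finitely many rewritings.

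## 5 Shapes Preserved by Homomorphisms

A *word concept* is a concept as in Definition 1 in which every $E$ is a single non-empty word. Its *depth* is the nesting depth of $\exists w.C$, so loop tests have depth zero. We consider only word concepts that hold at some node of some graph.

A word concept $C$ has a rooted *canonical graph* $\mathcal A_C$. Conjunction glues roots, $\exists w$ prefixes the line $P_w$, and $\exists w.\mathrm{Self}$ is $P_w$ with its ends identified. A concept name labels the root, and $c$ identifies the root with $c$. A node $v$ satisfies $C$ iff some homomorphism from $\mathcal A_C$ sends the root to $v$. Deleting $K$ from $\mathcal A_C$ leaves trees with cycles attached at single nodes, so its treewidth is at most $|K|+2$.

**Theorem 2.** *Let $S$ be stratified and $\Gamma$ finite. Suppose that the class $Q$ of $\Gamma$-graphs rejected by $S$ is closed under homomorphisms. Then every graph in $Q$ has a node satisfying a word concept $C$ with $\mathcal A_C\in Q$. If $S$ is non-recursive, the depth of $C$ can be bounded in terms of $S$ alone.*

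As in Rossman's proof [19], the strategy is to pad a graph with pieces that map back into it. We design the padding so that shapes can no longer see how the pieces are connected. Fix $S$ and $\mathcal D\in Q$.

*Frames.* The *profile* of a word $w$ consists of $\eta(w)$ and the set of values of all walks from the first to the last node of $P_w$. There are finitely many profiles. Consider the triples $(x,w,y)$ such that $w\neq\varepsilon$ labels a walk from $x$ to $y$ in $\mathcal D$. Choose a finite set $\Lambda$ of them that contains all edges of $\mathcal D$, is closed under reversal, and represents every occurring combination of endpoints and profile.

A *frame* $F$ consists of finitely many *hubs* and *links*.

- Each hub $u$ has an image $h(u)$ in $\mathcal D$ and carries the concept names of $h(u)$. Each $c\in K$ is a hub with $h(c)=c$.
- A link from $u$ to $u'$ is a copy of $P_w$ with ends $u,u'$ and fresh inner nodes, where $(h(u),w,h(u'))\in\Lambda$. We allow $u=u'$, and links may be read in either direction.
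- *(Bridge condition.)* If a link with inner nodes joins distinct hubs outside $K$, then every walk between these hubs visits $K$ or an inner node of that link.

We regard frames as graphs, and $h$ extends to a homomorphism into $\mathcal D$. The graph $\mathcal D$ is itself a frame, with its nodes as hubs and its edges as links.

The frame $F^+$ arises from $F$ as follows. For each hub $u$ and each $(h(u),w,y)\in\Lambda$, the hub $u$ receives these links labelled $w$:

- $N$ links to $N$ new hubs with image $y$;
- $N$ links to $u$ itself, if $y=h(u)$;
- $N$ links to $y$, if $y\in K$.

New links meet $F$ only in the receiving hub and in $K$, and each new hub has just one link. The bridge condition is therefore preserved.

Let $F^n$ be the result of $n$ such steps. It consists of $F$ and an $n$-step *bush* grown from each hub $b$ of $F$. We say that $b$ and the nodes created in its bush *belong to* $b$. Apart from $b$, these nodes have neighbours only in the bush and in $K$. If $F$ is a subframe of $G$, we regard $F^n$ as the part of $G^n$ formed by $F$ and the bushes of its hubs. In this sense $F^n\subseteq(F^2)^n=F^{n+2}$.

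A *cell* of $G$ is a subframe that consists of $K$ and either one hub, or one link with inner nodes together with its ends. The *cell of* a node $z\in G^n$ is given by the hub to which $z$ belongs, or by the link of $G$ of which $z$ is an inner node.

An expression is *$n$-stable* if, for every frame $G$, cell $L$ of $G$ and node $v\in L^n$, it has the same truth value at $v$ in $L^n$ and in $G^n$. From now on, expressions are subexpressions of $S$ or $\mathrm{viol}_S$. Our aim is to make them all stable.

**Lemma 2.** *Let $n\geq1$.*

1. *If $L$ is a cell of $G$, every walk in $G^n$ between nodes of $L^n$ can be replaced by a walk in $L^n$ with the same ends and value.*
2. *The expressions $\mathrm{disj}(E,E')$ and $\mathrm{eq}(E,E')$ are $n$-stable.*

*Proof.* (1) Cut the walk at each visit to $L^n$. A piece that is not an edge of $L^n$ begins and ends at hubs of $L$. By the bridge condition in $G^n$, these hubs coincide or one of them lies in $K$. The image of the piece in $\mathcal D$ is represented in $\Lambda$. So $L^n$ has a link of the same value between the same hubs.

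(2) Disjointness fails at $v$ iff there is a closed $E\cdot E'^-$-walk at $v$, so (1) applies.

For equality, we show that $E(v)\setminus E'(v)$ is non-empty in $L^n$ iff it is non-empty in $G^n$. By (1), the two graphs agree on witnesses inside $L^n$. Suppose that $G^n$ has a witness $z\notin L^n$. An $E$-walk from $v$ to $z$ leaves $L^n$ for the last time at a hub $u$ of $L$. Let $w$ label the rest of the walk.

In the last step of constructing $L^n$, the hub $u$ received at least two links with the profile of $w$ that end in new hubs. These hubs have no other links. Choose such a link that contains $v$ at most as its end $u$, and let $z'$ be its other end. By (1), $z'\in E(v)$ in $L^n$.

Any $E'$-walk from $v$ to $z'$ consists of a walk to $u$ followed by a walk across the chosen link. By equality of profiles, the second part has the value of a walk across $P_w$, and hence of a walk from $u$ to $z$ in $G^n$. This would give $z\in E'(v)$. So $z'$ is a witness in $L^n$. ∎

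The next lemma provides enough witnesses for counting.

**Lemma 3.** *Let $L$ be a cell of $G$ and $v\in(L^2)^n$. Suppose that $z\in E(v)$ in $(G^2)^n$ and $z\notin(L^2)^n$. Let $Z$ be the cell of $z$ in $G^2$. There are $N$ isomorphisms from $Z$ onto cells of $L^2$ whose extensions to $Z^n$ send $z$ to distinct nodes of $E(v)$, evaluated in $(L^2)^n$.*

*Proof.* Let $u$ be the last node of $(L^2)^n$ on an $E$-walk from $v$ to $z$. It is a hub of $L$. By Lemma 2, we may assume that the walk stays in $(L^2)^n$ up to $u$. Its remainder $\pi$ avoids $K$ after $u$.

*Case 1: $z$ belongs to a hub $b$ of $G^2$.* Then $b\notin L^2$. Suppose that $\pi$ visits $b$, and split it at the last visit. The second part stays in the bush of $b$. In $L^+$, the hub $u$ has $N$ links with the value of the first part, leading to new hubs $b_1,\dots,b_N$ with image $h(b)$. Map $b$ to $b_i$. The link to $b_i$, followed by the copy of the second part, has the value of $\pi$ and ends in the copy of $z$.

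If $\pi$ does not visit $b$, then $u\in K$ and $\pi$ lies in $Z^n$. Since $u$ is connected to $b$, it again receives links to $N$ new hubs $b_i$ with image $h(b)$. The isomorphisms $b\mapsto b_i$ fix $u$ and carry $\pi$ to the required walks.

*Case 2: $z$ is an inner node of a link $\ell$ of $G^2$.* Let $b$ be the end through which $\pi$ last enters the interior of $\ell$, and let $b'$ be the other end. In one step, any hub with image $h(b)$ receives $N$ links with the label of $\ell$ and of the same kind. That is, they return to the hub if $b'=b$, otherwise end in $b'$ if $b'\in K$, and otherwise end in new hubs.

If $b=u$, take these $N$ links at $u$ in $L^+$. If not, then $b\notin K$. In $L^+$ there is a link from $u$ to a new hub with image $h(b)$ that has the value of the part of $\pi$ up to $b$. Take the $N$ links at this new hub in $L^2$. In both cases the resulting cells are isomorphic to $Z$, and the rest of $\pi$ can be copied inside each of them. ∎

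**Lemma 4.** *There is an $n\geq1$ such that $\mathrm{viol}_S$ is $n$-stable. If $S$ is non-recursive, $n$ depends only on $S$.*

*Proof.* *Non-recursive shapes.* Unfold all shape names. We show that an expression with $d$ nested counting operators is $n$-stable for all $n\geq2d+1$. Atoms and Boolean operators are immediate, and Lemma 2 covers path comparisons.

Suppose that $\psi$ is $n$-stable and $(n+2)$-stable, and consider ${\geq_k}E.\psi$ at $v\in L^{n+2}$. By Lemma 2, the graphs $L^{n+2}$ and $G^{n+2}$ agree on witnesses inside $L^{n+2}$. Suppose that $G^{n+2}$ has a further witness $z$, with cell $Z$ in $G^2$. By $n$-stability for the frame $G^2$, the node $z$ satisfies $\psi$ in $Z^n$. By $n$-stability for $L^2$, its $N$ copies from Lemma 3 satisfy $\psi$ in $(L^2)^n$. So the expression holds at $v$ in both graphs.

*Stratified shapes.* Take types of a rank $q$ that suffices to define all expressions. We first choose $n$ such that
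$$(F^n,v)\text{ and }((F^2)^n,v)\text{ have the same type, for all frames }F\text{ and }v\in F^n.\tag{1}$$

Consider a hub $u\notin K$ with image $x$. Its $(j+1)$-step bush consists of its $j$-step bush and a *layer* $Y_x^j$. The layer is formed by the links that $u$ receives in the first step and the $j$-step bushes of their new hubs. Hence the $n$-step bush is obtained by gluing $Y_x^0,\dots,Y_x^{n-1}$ along $u$ and $K$. For a hub in $K$ the same holds after identifying $u$ with $x$.

There are finitely many nodes $x$ and finitely many types. We can thus choose $n\geq1$ such that, for every $x$, each type of a layer $Y_x^j$ with $j\geq n$ occurs more than $t$ times among $Y_x^0,\dots,Y_x^{n-1}$. Now $(F^2)^n$ arises from $F^n$ by adding $Y_x^n$ and $Y_x^{n+1}$ at each hub of $F$ with image $x$. The node $v$ is an unnamed node of at most one layer. Each added layer therefore joins at least $t$ others of its type that do not contain $v$ as an unnamed node. This proves (1).

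Call $\psi$ *ascending* if, for all frames $G$ and cells $L$, truth of $\psi$ in $L^n$ implies truth in $G^n$. Call a set $W$ of nodes of $G^n$ *certified for $\psi$* if each $z\in W$ satisfies $\psi$ in $Z^n$ for every cell $Z$ of $G$ with $z\in Z^n$. Then $\psi$ is $n$-stable iff it is ascending and its extension in every $G^n$ is certified for it. Unions and intersections of certified sets are certified for the corresponding disjunctions and conjunctions. For counting we have the following.

> (∗) If $\psi$ is ascending and $W$ is certified for $\psi$, then $\{v\mid |E(v)\cap W|\geq k\}$ is certified for ${\geq_k}E.\psi$.

To see this, let $v\in L^n$ have $k$ witnesses in $W$. If they all lie in $L^n$, apply Lemma 2. Otherwise some witness $z$ lies in $G^n\setminus L^n\subseteq(G^2)^n\setminus(L^2)^n$. Its cell $Z$ is the same in $G$ and in $G^2$, and $z$ satisfies $\psi$ in $Z^n$. Since $\psi$ is ascending, the $N$ copies from Lemma 3 satisfy $\psi$ in $(L^2)^n$. So $v$ satisfies ${\geq_k}E.\psi$ in $(L^2)^n$, and by (1) in $L^n$. This proves (∗).

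We now use induction on levels. If all names of lower levels are $n$-stable, then so are all expressions containing only those names, by Lemma 2 and (∗). The bodies of the current level are built from such expressions and from names of the current level using $\sqcap$, $\sqcup$ and $\geq_k$. These operators are monotone, and $L^n$ is a subgraph of $G^n$. Induction on the stages of the fixed point in $L^n$ shows that the current names, and all subexpressions of their bodies, are ascending.

Next suppose that a stage of the fixed point in $G^n$ assigns to each current name a set certified for it. This is true of the empty initial stage. By (∗), evaluating a body on this stage gives a set certified for the body, and hence for its name. All stages are therefore certified, and the current names are $n$-stable. After the last level, $\mathrm{viol}_S$ is $n$-stable as well. ∎

*Proof of Theorem 2.* Take $n$ from Lemma 4. Since $\mathcal D\subseteq\mathcal D^n$, some node $z$ satisfies $\mathrm{viol}_S$ in $\mathcal D^n$. The links of $\mathcal D$ have no inner nodes, so $z$ belongs to a hub $b$ of $\mathcal D$. Let $L$ be the cell of $b$. By stability, $z$ satisfies $\mathrm{viol}_S$ in $L^n$. By locality, its component $\mathcal H$ in $L^n$ lies in $Q$.

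For a node $x$ of $\mathcal D$, let $C_x^0$ be the conjunction of its concept names, together with $x$ if $x\in K$. Put
$$C_x^{j+1}:=C_x^0\ \sqcap\ \mathop{\sqcap}_{(x,w,y)\in\Lambda}\exists w.C_y^j\ \sqcap\ \mathop{\sqcap}_{(x,w,x)\in\Lambda}\exists w.\mathrm{Self}.$$
Induction on $j$ shows that $x$ satisfies $C_x^j$ in $\mathcal D$ and that $C_x^{j+1}$ implies $C_x^j$. It also shows that the $j$-step bush of a hub with image $x$ maps into any graph, with the hub sent to any given node satisfying $C_x^j$.

Let $C:=C_b^{n+1}$. The graph $\mathcal H$ consists of the bushes of $b$ and of members $c$ of $K$ that are connected to $b$ in $\mathcal D$. In $\mathcal A_C$, the root satisfies $C_b^n$ and each such $c$ satisfies $C_c^n$. Hence $\mathcal H$ maps to $\mathcal A_C$, and $\mathcal A_C\in Q$. The depth of $C$ is at most $n+1$. ∎

## 6 Extracting a Path TBox

In this section $K$ is the set of individuals of $\mathcal T$. For each declared role name $p$, let
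$$R_p:=\{w\text{ over declared roles}\mid P_w\text{ entails a }p\text{-edge from its first to its last node}\}.$$
We show that every rewritable ontology has three properties.

- **(Def)** On $\Sigma$-graphs, inconsistency and the entailment of each declared name are MSO-definable.
- **(Con)** Every inconsistent $\Sigma$-graph has a node satisfying a word concept $C$ with $\mathcal A_C$ inconsistent. If a consistent $\Sigma$-graph entails $A(a)$, then $a$ satisfies a word concept $C$ such that $\mathcal A_C$ entails $A$ at its root.
- **(Role)** If a consistent $\Sigma$-graph entails $p(a,b)$, it has an $R_p$-walk from $a$ to $b$.

We write (Con$_d$) if the word concepts can be chosen of depth at most $d$.

**Lemma 5.** *A rewritable ontology satisfies (Def) and (Con). A non-recursively rewritable ontology satisfies (Con$_d$) for some $d$. Moreover, if a consistent $\Sigma$-graph entails $p(a,b)$ under a rewritable ontology, then $a$ and $b$ lie in one component, which already entails $p(a,b)$.*

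*Proof.* Let $M,M'$ be undeclared concept names. Consider rewritings of the empty shapes graph, and of the constraints $s\gets\neg A$ and $s\gets\neg{\geq_1}p.M'$, each with target $s(M)$.

The first rewriting rejects exactly the inconsistent graphs. For a $\Sigma$-graph $\mathcal A$, the second rejects $\mathcal A\cup\{M(a)\}$ iff $\mathcal A$ entails $A(a)$. The third rejects $\mathcal A\cup\{M(a),M'(b)\}$ iff $\mathcal A$ entails $p(a,b)$. This gives (Def). If the third rejects a consistent graph, then by locality it rejects a component. This component must contain both markers, which proves the last claim.

The first half of (Con) is Theorem 2 for the first rewriting. The graphs over $\Sigma\cup\{M\}$ rejected by the second are those that are inconsistent or entail $A$ at an $M$-node. This class is closed under homomorphisms.

Let $\mathcal A$ be consistent and entail $A(a)$. Theorem 2 gives a rejected graph $\mathcal A_C$ that maps to $\mathcal A\cup\{M(a)\}$. It is consistent, so it entails $A$ at an $M$-node, which is mapped to $a$. View $C$ as a tree with edges labelled by words. Re-root it at the corresponding occurrence of $M$, reversing the words on the way, and replace $M$ by $\top$ throughout. This gives the required concept and at most doubles the depth. ∎

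For (Role) we use a pair of highly symmetric graphs, in the style of the inexpressibility proofs of Bogaerts et al. [7]. Take undeclared roles $\mathit{in},\mathit{out},\mathit{most},\mathit{all}$. The test shapes graph $S_p$ has target $s(M)$ and the constraint
$$s\gets\mathrm{eq}(\mathit{most}\cup\mathit{in}\cdot p\cdot\mathit{out},\ \mathit{all}).$$

Let $S'$ be any stratified shapes graph with individuals in $K$, and take its associated $N$ and $\eta$. Given a $\Sigma$-graph $\mathcal D$ with nodes $a,b$, extend $\mathcal D$ to a graph $\mathcal B$ as follows.

1. Call $a$ an *entry* and $b$ a *1-exit*.
2. For each of the four formal pairs $(a,a),(a,b),(b,a),(b,b)$, and each value of a possibly empty walk between that pair in $\mathcal D$, choose the label $w$ of such a walk. For $j=1,2$, add a fresh copy of $P_w$. Call an end standing for $a$ an entry, and an end standing for $b$ a *$j$-exit*.
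3. Add disjoint sets $U_1,U_2,V_1,V_2$ of $N+1$ new nodes each. Put $U=U_1\cup U_2$ and $V=V_1\cup V_2$, and fix a bijection $\mu\colon U\to V$ with $\mu(U_j)=V_j$.
4. Add $\mathit{in}$-edges from all of $U$ to all entries, and $\mathit{out}$-edges from all $j$-exits to all of $V_j$. For $u\in U$ and $v\in V$, add $\mathit{all}(u,v)$, and add $\mathit{most}(u,v)$ unless $v=\mu(u)$.

Let $\mathcal B_j$ be $\mathcal B$ with $M$ asserted on $U_j$. Let $\sigma$ be a permutation of the nodes that exchanges $U_1$ with $U_2$ and fixes everything else.

**Lemma 6.** *A node $v$ satisfies an expression of $S'$ in $\mathcal B_1$ iff $\sigma(v)$ satisfies it in $\mathcal B_2$.*

*Proof.* Call $U$, $V_1$, $V_2$ and the singletons of all other nodes *blocks*. Suppose that an $r$-edge leads from one block to another. Then every node of the first has an $r$-neighbour in the second, and misses at most one node of it. By induction the same holds for walks with any given non-empty label.

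Split $U$ into $U_1$ and $U_2$, and call the resulting sets and the other blocks *classes*. The permutation $\sigma$ preserves blocks, and the empty walk contributes only its starting node. So for all nodes $v$ and classes $W$,
$$\min(N,|E(v)\cap W|)=\min(N,|E(\sigma v)\cap\sigma W|).\tag{2}$$

Path comparisons depend only on edges, which are the same in both graphs. It suffices to show that all nodes $u\in U$ agree on them. By the observation on blocks, the part of $E(u)$ inside $\mathcal D$ does not depend on $u$.

Let $\mathcal B^-$ be $\mathcal B$ without the nodes of $\mathcal D$. In a walk between nodes of $\mathcal B^-$, each maximal stretch inside $\mathcal D$ can be replaced by a line with $j=1$ of the same value. So the part of $E(u)$ outside $\mathcal D$ can be computed in $\mathcal B^-$. That graph is symmetric in $j=1,2$, and its automorphisms act transitively on $U$. Hence all nodes of $U$ agree on equality and disjointness.

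Every extension and every fixed point stage in $\mathcal B_1$ is a union of classes, since automorphisms of $\mathcal B_1$ act transitively on each class. The lemma follows by induction on levels, stages and expressions, using (2) for counting. ∎

**Lemma 7.** *A rewritable ontology satisfies (Role).*

*Proof.* Suppose that $\mathcal D$ is consistent and entails $p(a,b)$, but has no $R_p$-walk from $a$ to $b$. Build $\mathcal B$ for a rewriting $S'$ of $S_p$. The $\Sigma$-part of $\mathcal B$ maps to $\mathcal D$, so $\mathcal B$ is consistent.

In $\mathcal B_{\mathcal T}$, the path $\mathit{in}\cdot p\cdot\mathit{out}$ leads from every $u\in U$ to all of $V_1$. If it also led into $V_2$, a $p$-edge from an entry to a 2-exit would be entailed. By Lemma 5, these nodes would be the ends of one added line, and that line alone would entail the edge. Read from entry to exit, it would spell a word of $R_p$ that labels a walk from $a$ to $b$ in $\mathcal D$. There is no such word.

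Thus $u$ satisfies $s$ in $\mathcal B_{\mathcal T}$ iff $\mu(u)\in V_1$. So $\mathcal B_1$ validates $S'$ and $\mathcal B_2$ does not. This contradicts Lemma 6. ∎

It remains to collect the witnesses in a finite TBox. We use one concept name per type, an idea familiar from canonical Datalog programs [6,12].

Assume (Def), and take types of a rank that suffices for its formulas. The type of a word concept is that of its rooted canonical graph. For a type $\rho$ of lines, let $E_\rho$ describe the non-empty words of that type. Introduce an auxiliary name $X_\tau$ for each type $\tau$ of word concepts. Let $\Pi$ contain all axioms
$$D_1\sqcap\dots\sqcap D_k\sqsubseteq X_\tau,$$
where $k$ is at most the number of types, each $D_i$ is one of $\top$, $A\in\Sigma$, $c\in K$, $\exists E_\rho.\mathrm{Self}$ or $\exists E_\rho.X_{\tau'}$, and $\tau$ is the type obtained by the corresponding gluing. Combinations that would identify distinct individuals are omitted.

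A longer conjunction has two prefixes of the same type, and can be shortened without changing its type. Induction on $d$ therefore gives:

> (†) After $d+1$ rounds, $\Pi$ derives $X_\tau$ exactly at the nodes that satisfy a word concept of type $\tau$ and depth at most $d$.

The languages $R_p$ are regular by (Def). They form a role box: if $r_1\cdots r_k\in R_p$ and $w_i\in R_{r_i}$, then $P_{w_1\cdots w_k}$ entails each $r_i$ across the corresponding segment, and hence $p$ across the whole line.

The *canonical path TBox* $\mathcal T^\circ$ consists of this role box, of $\Pi$, and of the *output axioms*. These are $X_\tau\sqsubseteq A$ if graphs of type $\tau$ entail $A$ at the root, and $X_\tau\sqsubseteq\bot$ if they are inconsistent.

**Lemma 8.** *Assume (Def). Then $\mathcal T^\circ$ is sound: every declared atom or inconsistency it derives follows from $\mathcal T$. If (Con) and (Role) hold, it is equivalent to $\mathcal T$. If (Con$_d$) and (Role) hold, $\mathcal T$ is equivalent to a bounded path TBox.*

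*Proof.* Let $\mathcal A$ be consistent with $\mathcal T$. The role box is sound by definition. By induction on rounds, every derived declared atom lies in $\mathcal A_{\mathcal T}$, and $X_\tau(v)$ is derived only if $v$ satisfies a word concept $C$ of type $\tau$ in $\mathcal A_{\mathcal T}$. The output axioms preserve this invariant and never derive $\bot$, because $\mathcal A_C$ then maps to $\mathcal A_{\mathcal T}$. Completeness follows from (Role), (Con) and (†).

Under (Con$_d$), unfold $d+1$ rounds of $\Pi$ into the output axioms and distribute the resulting disjunctions. This gives finitely many sound axioms without auxiliary names. One round derives $\bot$ or all entailed atoms, so the resulting TBox is bounded. ∎

*Proof of Theorem 1.* Lemma 1 gives both implications from right to left and the claim about stratified shapes graphs. Lemmas 5, 7 and 8 give the converse implications. ∎

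## 7 Deciding Rewritability

A *regular $\mathcal{ALCOI}$ ontology* consists of a role box, given by regular expressions, and finitely many inclusions between concepts built from concept names, nominals, Boolean operators and $\exists r.C$. Here $r$ may be an inverse role. Any finite set of names may be declared.

**Theorem 3.** *It is decidable whether a regular $\mathcal{ALCOI}$ ontology is rewritable, and whether it is non-recursively rewritable. In the positive cases, rewritings can be computed.*

We use three published results. Say that a finite structure $\mathcal B$ has *width $k$* if every finite structure that does not map to $\mathcal B$ receives a homomorphism from a structure of treewidth at most $k$ that does not map to $\mathcal B$.

- **(A)** For structures with at most binary relations, it is decidable whether $\mathcal B$ has some finite width. If so, it has width 2 [2,3,12].
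- **(B)** MSO satisfiability over finite graphs of a given treewidth is decidable [10].
- **(C)** Given an MSO formula $\varphi(X,x)$ positive in $X$, it is decidable whether its fixed point iteration ends within a uniformly bounded number of stages on finite labelled trees of degree at most three [5].

Result (C) extends to simultaneous inductions on finite graphs of a given treewidth. Such graphs are MSO-interpretable in a definable class of these trees. Several set variables can be coded in one by reserving a tree node for each pair of a graph node and a variable. Both translations preserve stages.

*Proof.* The first two steps adapt the reduction to constraint satisfaction with marked elements due to Bienvenu et al. [4].

*Step 1: templates.* Every consistent graph, and every non-entailment, is witnessed by a model whose size is bounded computably in $\mathcal T$. To see this, take any witnessing model. For a non-entailed $p(a,b)$, interpret a new name $M'$ by the element denoted by $b$, and count $\exists p.M'$ among the subconcepts of $\mathcal T$.

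Identify elements that agree on the declared concept names, on all subconcepts, and on all $\exists E.C$ where $C$ is a subconcept and $E$ is a left quotient of some $R_r$. Take the images of the edges and close them under the role box. By induction, all subconcepts are preserved. The only non-trivial case is a class with an $R_r$-walk of image edges to a class in $C$. Going backwards along this walk, the elements of the class reached after a prefix $w$ satisfy $\exists(w^{-1}R_r).C$ in the original model. For $w=\varepsilon$ this gives $\exists r.C$.

Let $\alpha$ be $\bot$ or a declared name. Let $Q_\alpha$ be the class of pointed $\Sigma$-graphs that entail $\alpha$ at their zero, one or two distinguished nodes. Turn each small countermodel into a graph by adding every $c\in K$ as a separate twin of the element it denotes. Point it, in all possible ways, at a tuple where $\alpha$ fails.

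We obtain finitely many *templates* $\mathcal B_1,\dots,\mathcal B_m$ such that $Q_\alpha$ consists of the pointed graphs that map to none of them. After discarding redundant templates, none maps to another. In particular, (Def) holds effectively and $\mathcal T^\circ$ is computable. By Section 6, $\mathcal T$ is rewritable iff it is equivalent to $\mathcal T^\circ$.

*Step 2: treewidth.* Call the distinguished nodes and the members of $K$ *pinned*. Let $\mathcal B_i^*$ be the relational structure obtained from $\mathcal B_i$ by marking each pinned node with its own unary predicate. We prove two claims.

**(a)** *If $\mathcal T$ is rewritable, every $\mathcal B_i^*$ has finite width.*

By (Con) and (Role), each member of $Q_\alpha$ receives a homomorphism from a member of treewidth at most $|K|+2$. For an inconsistent graph, take $\mathcal A_C$ with isolated distinguished nodes added.

Suppose that $\mathcal J$ does not map to $\mathcal B_i^*$. If a node has two different marks, that node alone does not map to $\mathcal B_i^*$, and we are done. Otherwise glue $\mathcal J$ to $\mathcal B_i$ by merging marked nodes with the corresponding pinned nodes, and drop the marks. The result does not map to $\mathcal B_i$. It maps to no other template either, since it contains $\mathcal B_i$. So it receives a homomorphism $g$ from some $\mathcal O\in Q_\alpha$ of treewidth at most $|K|+2$.

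Delete from $\mathcal O$ all atoms whose images are atoms of $\mathcal B_i$. Each remaining atom has an image that comes from an atom of $\mathcal J$. In it, replace every argument mapped to a pinned node by a fresh node with the corresponding mark. The resulting structure $\mathcal O'$ maps to $\mathcal J$ and obeys the same treewidth bound. A homomorphism $\mathcal O'\to\mathcal B_i^*$, combined with $g$ on the nodes that $g$ sends into $\mathcal B_i$, would map $\mathcal O$ to $\mathcal B_i$. So there is none, which proves (a).

**(b)** *If every $\mathcal B_i^*$ has finite width, each $\mathcal A\in Q_\alpha$ receives a homomorphism from a member of $Q_\alpha$ of treewidth at most $|K|+4$.*

For each $i$, mark the pinned nodes of $\mathcal A$ according to their required images in $\mathcal B_i$. The marked structure does not map to $\mathcal B_i^*$. By (A), it receives a homomorphism from some $\mathcal O_i$ of treewidth at most 2 that does not map to $\mathcal B_i^*$.

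Take the disjoint union of all $\mathcal O_i$ and the pinned nodes of $\mathcal A$. Merge each pinned node with its preimages, and drop the marks. The result maps to $\mathcal A$ and to no template. There are at most $|K|+2$ pinned nodes, so (b) follows.

*Step 3: stratified rewritings.* Test all templates, for all $\alpha$, using (A). If one has no finite width, $\mathcal T$ is not rewritable by (a). Otherwise it remains to check that the sound TBox $\mathcal T^\circ$ entails $\alpha$ on all of $Q_\alpha$. Its entailments are preserved by homomorphisms, so by (b) it suffices to consider treewidth at most $|K|+4$. Both entailment relations are effectively MSO-definable, and (B) decides the question.

*Step 4: non-recursive rewritings.* Assume that $\mathcal T$ is rewritable. By Lemmas 5 and 8, we must decide whether (Con$_d$) holds for some $d$. Treat $\bot$ and each declared concept name $A$ separately. An *instance* is an inconsistent graph in the first case, and a consistent pointed graph entailing $A$ in the second.

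By (Con), every instance receives a homomorphism from an instance of the form $\mathcal A_C$. Word concepts are preserved by homomorphisms, so it suffices to consider instances of treewidth at most $|K|+2$.

Run $\Pi$ on such graphs. Say that it *succeeds* once it derives the left side of an output axiom for $\bot$ anywhere, or for $A$ at the distinguished node, respectively. Modify the induction so that all $X_\tau$ are derived everywhere in the round after success, and immediately if the graph is not an instance. This is a positive MSO induction.

On every instance it succeeds, by (Con). By (†), its number of stages differs by at most two from the least depth of a witnessing word concept. So (Con$_d$) holds for some $d$ iff all these inductions are bounded, which (C) decides.

In the positive case, a suitable $d$ is found by testing $d=0,1,\dots$ with (B). The constructions of Lemmas 8 and 1 then produce the rewritings. ∎

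Some restriction on role chains is necessary. Write a context-free grammar as chain axioms, with a start symbol $p$ that occurs in no production body. Declare only $p$ and the terminals. Then $R_p$ is the generated language together with $p$. By Sections 4 and 6, the ontology is rewritable iff this language is regular, which is undecidable.

## 8 Discussion: Beyond OWL EL⁻

*Existential restrictions to nominals.* Oudshoorn, Gorczyca and Arndt [17] consider Boolean combinations of targets as a way to handle $A\sqsubseteq\exists p.\{c\}$. When shapes may use path equality, this is not enough.

**Corollary 1.** *With all their names declared, none of the ontologies $\{A\sqsubseteq\exists p.\{c\}\}$, $\{A\sqsubseteq\exists p.\mathrm{Self}\}$ and $\{p\text{ is functional}\}$ is rewritable, the last being read without unique names. Under the first, $S_p$ has no stratified rewriting even with Boolean combinations of targets.*

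*Proof.* The first two violate (Role) on an edgeless graph containing $A(a)$, with $a\neq c$. For the third, $(p^-)^jp^k\in R_p$ iff $k=j+1$. So $R_p$ is not regular, contrary to (Def).

For the last claim, build $\mathcal B_1,\mathcal B_2$ from $\mathcal D=\{A(a),\top(c)\}$ and $b=c$. Materialisation adds only $p(a,c)$, after which $\mathcal B_1$ validates $S_p$ and $\mathcal B_2$ does not. By Lemma 6, the two graphs agree on each target of the supposed rewriting, and hence on every Boolean combination. ∎

*Existential restrictions.* Under our semantics, existential restrictions matter only through the facts they entail about named individuals. In [1,18], shapes also see the anonymous individuals of a canonical model. The rewriting of [18] admits path equality only in the guarded form $c\sqcap\mathrm{eq}(E,E')$, and leaves the unrestricted setting open. Lemma 6 shows that a restriction is needed.

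**Corollary 2.** *If shapes are evaluated over the Skolem or core canonical model, there is a non-recursive shapes graph with no stratified rewriting under $\{A\sqsubseteq\exists p.\top\}$.*

*Proof.* Replace $p$ by $p\cdot p^-$ in $S_p$, and take $\mathcal D=\{A(a)\}$ and $b=a$. Either canonical model adds one anonymous $p$-successor of $a$ and nothing else. So $\mathit{in}\cdot p\cdot p^-\cdot\mathit{out}$ leads from each node of $U$ exactly to $V_1$. The model of $\mathcal B_1$ validates the shapes graph and that of $\mathcal B_2$ does not. Lemma 6 excludes a rewriting. ∎

## 9 Conclusion and Outlook

For validation over materialised facts, path TBoxes are, up to equivalence, exactly the ontologies that stratified SHACL can internalise. Bounded path TBoxes play the same part for non-recursive SHACL. A rewriting tool that supports them therefore covers every ontology for which all shapes graphs can be rewritten. For regular $\mathcal{ALCOI}$ ontologies, an equivalent path TBox can be found whenever one exists.

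Three questions remain. First, we have not determined the complexity of the problems in Theorem 3, or whether they stay decidable with number restrictions. Second, Theorem 1 concerns all shapes graphs at once, and Lemma 7 uses path equality. Restricted input shapes may admit more ontologies.

Third, the form of recursion matters. If recursion through universal restrictions is allowed, the least fixed point of $s\gets\neg A\sqcup\forall p.s$ with target $s(\top)$ rejects exactly the graphs with a directed $p$-cycle of $A$-nodes. This class is closed under homomorphisms, but a directed triangle has no witnessing word concept. Theorem 2 would thus need a different form for such an extension of SHACL.
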